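# Sharp Rates for the Matérn Limit of Compactly Supported Covariance Functions and of Their Gaussian Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Bevilacqua, Caamaño-Carrillo and Porcu proved that a reparameterized generalized Wendland correlation function converges uniformly to the Matérn correlation function as its shape parameter $\mu$ grows. This paper determines the speed of that convergence and strengthens its mode.

We show that the convergence is monotone, and we give explicit two-sided error bounds that are asymptotically exact at every distance. The maximal error has order $(2\nu+1)/(\mu+2\nu+1)$, uniformly in the smoothness $\nu>-1/2$.

We then compare the associated Gaussian measures. In dimension $d\le3$ they converge in total variation, uniformly over all sampling designs in a bounded region. On a cube of side $L\ge1$ their distance has order $\min\{1,L^{d/2}/\mu\}$, and we compute its limit at the transition. Sharp orders are also obtained for $d\ge4$. No other choice of variance and support improves the order $1/\mu$. The results on measures hold throughout the Gauss hypergeometric family.

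## 1. Introduction

Likelihood inference and prediction for a Gaussian random field (RF) require computations with the covariance matrix of the observations. Under the Matérn model, the usual choice in spatial statistics, this matrix is dense. The generalized Wendland model [5, 9] offers the same control of smoothness and has compact support, so its covariance matrices can be sparse.

Two results connect these models. Bevilacqua, Faouzi, Furrer and Porcu [5] gave conditions under which they induce equivalent Gaussian measures in dimension $d\le3$. Bevilacqua, Caamaño-Carrillo and Porcu [3] used those conditions to reparameterize the support. Their main theorem says that the resulting correlation function tends uniformly to the Matérn one as $\mu\to\infty$.

This limit has since been extended to the full range of smoothness [4], to the Gauss hypergeometric family [7] and a parsimonious subfamily of it [2], and to models with hole effects [8]. To our knowledge, none of these results provides a rate. The speed of convergence is examined numerically in [3], where the error is seen to decrease with $\mu$ and to increase with the smoothness.

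Moreover, uniform closeness of covariance functions does not imply that two models are statistically close, since many small differences can add up. Equivalence of measures does not settle the matter either, because equivalent measures can be nearly singular. Simas and Wallin [14] recently transferred fixed domain likelihood asymptotics between the two families, but they keep the shape parameter fixed.

This paper addresses both points. Measure distances in units of the Matérn scale, and write $M$ for the Matérn correlation and $\varphi_\mu$ for its compactly supported approximation. Theorem 2 shows that $\varphi_\mu$ increases with $\mu$ and that, for all $\nu>-1/2$, $\mu>4$ and $r\ge0$,

$$1-\frac{r^2}{2(\mu-4)}\le\frac{\varphi_\mu(r)}{M(r)}\le\exp\Big(-\frac{r^2}{2(\mu+\nu+2)}\Big).$$

Theorem 4 bounds the total variation distance between the two RFs on an arbitrary observation set, and gives matching lower bounds. In particular, on a cube of side $L\ge1$ in dimension $d\le3$, the models become indistinguishable if and only if $\mu/L^{d/2}\to\infty$.

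Section 2 fixes notation and recalls known results. Section 3 treats the correlation functions and Section 4 the Gaussian measures. Section 5 compares the bounds with the numerical values of [3], and Section 6 concludes.

## 2. Matérn, generalized Wendland and Gauss hypergeometric covariance models

### 2.1. Isotropic Covariance Functions

All RFs are Gaussian, stationary and isotropic, with mean zero. The spectral density $\widehat\phi$ of a covariance function $\phi$ is normalized by $\phi(|x|)=\int_{\mathbb R^d}e^{iz\cdot x}\widehat\phi(|z|)\,dz$. We use the same symbol for a radial function on $\mathbb R^d$ and for its profile. Throughout,

$$\nu>-\tfrac12,\qquad \xi=\nu+\tfrac12,\qquad a=2\nu+1,\qquad \lambda=\xi+\tfrac d2 .$$

The scale parameter $\beta$ of [3] only rescales distances, so we set $\beta=1$. We write $\psi$ for the digamma function, $G_\alpha$ for a gamma variable with shape $\alpha$ and unit scale, and $B_{\alpha,\alpha'}$ for a beta variable. The standard formulas for special functions used below can be found in [11].

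### 2.2. The Matérn Family

The Matérn correlation function with smoothness $\xi$ and its spectral density are

$$M(r)=\frac{2^{1-\xi}}{\Gamma(\xi)}r^\xi K_\xi(r),\qquad f(z)=\frac{c_0}{(1+z^2)^{\lambda}},\qquad c_0=\frac{\Gamma(\lambda)}{\pi^{d/2}\Gamma(\xi)}. \tag{1}$$

It is a Gaussian scale mixture:

$$M(r)=\mathbb E\exp\{-r^2/(4G_\xi)\}. \tag{2}$$

For $r>0$ let $s=s(r)=-rM'(r)/M(r)>0$. The Bessel recurrences give $s=rK_{\xi-1}/K_\xi$ and $s+a=rK_{\xi+1}/K_\xi$. The function $K_\alpha(r)=\frac12\int_{\mathbb R}e^{\alpha x-r\cosh x}dx$ is even and log-convex in $\alpha$. Hence

$$r^2\le s(s+a),\qquad\text{and}\qquad s\le r\ \text{ if } a\ge1. \tag{3}$$

### 2.3. The Generalized Wendland and Gauss Hypergeometric Families

The generalized Wendland function with shape $\mu>0$ and support radius $\delta$ vanishes for $r\ge\delta$, and for $r<\delta$ equals

$$\mathcal{GW}_{\nu,\mu,\delta}(r)=\frac1{B(a,\mu)}\int_{r/\delta}^1\Big(u^2-\frac{r^2}{\delta^2}\Big)^{\nu}(1-u)^{\mu-1}du . \tag{4}$$

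For $\nu>0$, an integration by parts turns this into the definition in [3]. The reparameterized model is

$$\varphi_\mu=\mathcal{GW}_{\nu,\mu,\delta_\mu},\qquad \delta_\mu=\{\Gamma(\mu+a)/\Gamma(\mu)\}^{1/a}. \tag{5}$$

The result to be improved is [3, Theorem 3] for $\nu\ge0$; see [4, 7] for $\nu<0$.

**Theorem 1.** *For fixed $\nu$, $E_{\mu,\nu}:=\sup_{r\ge0}|\varphi_\mu(r)-M(r)|\to0$ as $\mu\to\infty$.*

The Gauss hypergeometric function of Emery and Alegría [7] has two shape parameters $p,q$. It equals one at the origin, vanishes for $r\ge\delta$, and has spectral density

$$c_0\frac{\Gamma(\xi+p)\Gamma(\xi+q)}{\Gamma(\lambda+p)\Gamma(\lambda+q)}\Big(\frac\delta2\Big)^d{}_1F_2\Big(\lambda;\lambda+p,\lambda+q;-\frac{\delta^2z^2}4\Big). \tag{6}$$

We denote it by $H=H_{p,q}$ when the support is matched to the Matérn spectral tail, as in [2, 3]. That support, and the small parameter of our analysis, are

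$$\delta=2\left\{\frac{\Gamma(p+\xi)\Gamma(q+\xi)}{\Gamma(p)\Gamma(q)}\right\}^{1/a},\qquad \varepsilon=\frac1{4p}+\frac1{4q}. \tag{7}$$

The choice $p=\mu/2$, $q=(\mu+1)/2$ gives the generalized Wendland family [7]. By the duplication formula, in that case

$$H=\varphi_\mu\qquad\text{and}\qquad 1/(\mu+1)<\varepsilon<1/\mu .$$

### 2.4. Distances Between Gaussian Measures

For a bounded nonempty set $D\subset\mathbb R^d$, let $P_D(\phi)$ be the law on $\mathbb R^D$ of the RF with covariance $\phi$. Put

$$\mathrm{TV}_D(\phi)=\sup_{\mathcal A}|P_D(\phi)(\mathcal A)-P_D(M)(\mathcal A)|,$$

and let $\mathrm{KL}_D(\phi)$ be the Kullback–Leibler divergence of $P_D(\phi)$ from $P_D(M)$. The smallest possible sum of the two error probabilities of a test between the models is $1-\mathrm{TV}_D(\phi)$. Both $\mathrm{TV}_D$ and $\mathrm{KL}_D$ increase with $D$ and equal their suprema over finite subsets of $D$.

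For a finite set $S$, let $\Sigma_0$ and $\Sigma_1$ be the covariance matrices under $M$ and $\phi$. Let $e_1,e_2,\ldots$ be the eigenvalues of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$, and put $\Delta_S^2=\sum_je_j^2$. Passing to a subset of $S$ compresses the corresponding quadratic form, so $\Delta_S$ increases with $S$. Define $\Delta_D$ as its supremum over finite $S\subset D$.

For positive definite covariance matrices, [6, Theorem 1.1] gives

$$\tfrac1{100}\min\{1,\Delta_D\}\le\mathrm{TV}_D(\phi)\le\tfrac32\min\{1,\Delta_D\} \tag{8}$$

when $D$ is finite. Taking suprema extends this to every $D$.

## 3. Monotone Convergence and Sharp Bounds for the Correlation Functions

The main result of this section rests on two lemmas. The first locates the support radius $\delta=\delta_\mu$.

**Lemma 1.** *We have $\delta\le\mu+\xi$ and $\delta^2\le(\mu+\nu)^2+\frac14$. If $a\ge2$, then*

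$$\mu(\mu+2\nu)\le\delta^2\le(\mu+\nu)^2-\tfrac14 .$$

*Proof.* Put $x=\mu+\xi$. By (5), $\log\delta^2$ is the mean over $t\in[0,\xi]$ of $\psi(x+t)+\psi(x-t)$. This function decreases in $t$ because $\psi$ is concave. Its value at $t=0$ is at most $2\log x-1/x$, so

$$\delta^2\le x^2e^{-1/x}\le\min\{x^2,\ x^2-x+\tfrac12\}.$$

If $\xi\ge1$, the mean lies between the means over $[\xi-1,\xi]$ and $[0,1]$. Since $\int_y^{y+1}\psi=\log y$, these are $\log\{\mu(\mu+2\nu)\}$ and $\log\{x(x-1)\}$. ∎

The second lemma concerns the fractional integral that underlies Wendland's construction [9]. With $\rho=(r^2+x^2)^{1/2}$, define $Tw$ by

$$\Gamma(a)\,Tw(r)=\int_r^\infty(u^2-r^2)^\nu w(u)\,du=\int_0^\infty x^a\frac{w(\rho)}{\rho}\,dx . \tag{9}$$

By [11, (10.32.8)], (4) and (5),

$$M=T[e^{-u}],\qquad \varphi_\mu=Tw_\mu,\qquad w_\mu(u)=(1-u/\delta_\mu)_+^{\mu-1}. \tag{10}$$

Let $\mathcal Dy=y''-2\nu y'/r$. Let $\vartheta$ denote $r\,d/dr$ or $u\,d/du$, according to the variable, so that $r^2\mathcal D=\vartheta(\vartheta-a)$. Part (a) below is a classical transmutation identity, which we prove for completeness.

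**Lemma 2.** *Let $w\in C^2[0,\infty)$ decay exponentially together with its first two derivatives.*

(a) *$\mathcal DTw=T[w'']$ and $\vartheta Tw=T[(\vartheta+a)w]$.*

(b) *If $a<2$, then $r^{-2\nu}(Tw)'(r)\to-c_\nu w(0)$ as $r\downarrow0$, where $c_\nu<\infty$ depends only on $\nu$.*

(c) *If $w=e^{-u}\gamma$ with $\gamma$ convex, $\gamma(0)=0$ and $Tw(0)=0$, then $Tw\ge0$.*

*Proof.* (a) Write $\Gamma(a)Tw=r^aI(r)$, where $I(r)=\int_1^\infty(v^2-1)^\nu w(rv)\,dv$. Differentiation gives the second identity. For the first, $\mathcal D(r^aI)=r^a\{I''+(a+1)I'/r\}$, and an integration by parts gives

$$(a+1)I'(r)/r=-\int_1^\infty(v^2-1)^{\nu+1}w''(rv)\,dv .$$

Adding $I''$ leaves $\int_1^\infty(v^2-1)^\nu w''(rv)\,dv$.

(b) Differentiate the last integral in (9) and substitute $x=rv$:

$$\Gamma(a)\,r^{-2\nu}(Tw)'(r)=\int_0^\infty\frac{v^a}{(1+v^2)^{3/2}}\{\rho w'(\rho)-w(\rho)\}\,dv,\qquad \rho=r\sqrt{1+v^2}.$$

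Dominated convergence applies because $a<2$.

(c) The function $G(u)=\gamma(u)/u$ is nondecreasing, so

$$\Gamma(a)Tw(r)=\int_0^\infty x^ae^{-\rho}G(\rho)\,dx\ge\int_0^\infty x^ae^{-x}\,G(x)\,e^{x-\rho}\,dx .$$

The factor $e^{x-\rho}$ is also nondecreasing in $x$, and $\int_0^\infty x^ae^{-x}G(x)\,dx=\Gamma(a)Tw(0)=0$. Chebyshev's integral inequality shows that the right side is nonnegative. ∎

Part (a) gives $\mathcal DM=M$. For $\mu>4$, direct differentiation shows that $\delta^2w_\mu''=(\vartheta-\mu+1)(\vartheta-\mu+2)w_\mu$. Applying $T$ gives

$$\delta^2\mathcal D\varphi_\mu=(\vartheta-\mu-a+1)(\vartheta-\mu-a+2)\varphi_\mu .$$

With $k=\mu+\nu-1$ and $A=(\mu+a-1)(\mu+a-2)$, this reads

$$\mathcal L\varphi_\mu=0,\qquad \mathcal Ly:=(\delta^2-r^2)\mathcal Dy+2kry'-Ay . \tag{11}$$

We can now prove the first main result. Set $C_\nu=\frac12\max_{r\ge0}r^2M(r)$.

**Theorem 2.** *Let $\nu>-1/2$.*

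(i) *For each $r$, $\varphi_\mu(r)$ is nondecreasing in $\mu\in(4,\infty)$. If $\nu\ge0$, it is nondecreasing in $\mu\in[1,\infty)$.*

(ii) *For $\mu>4$ and $r\ge0$,*

$$1-\frac{r^2}{2(\mu-4)}\le\frac{\varphi_\mu(r)}{M(r)}\le\Big(1-\frac{r^2}{\delta_\mu^2}\Big)_+^{(\mu+\nu-1)/2}\le\exp\Big(-\frac{r^2}{2(\mu+\nu+2)}\Big). \tag{12}$$

(iii) *For $\mu>4$,*

$$\frac{C_\nu}{\mu+3\nu+5}\le E_{\mu,\nu}\le\frac{C_\nu}{\mu-4},\qquad \frac{2\nu+1}{2\pi}\le C_\nu\le\frac{2\nu+1}{e}. \tag{13}$$

*Consequently, for $\mu\ge5$,*

$$\frac1{4\pi}\,\frac{2\nu+1}{\mu+2\nu+1}\le E_{\mu,\nu}\le3\,\frac{2\nu+1}{\mu+2\nu+1}. \tag{14}$$

*Proof.* **Step 1: monotonicity.** Let $4<\mu<\mu'$. By (4), $\mathcal{GW}_{\nu,\mu,1}(r)$ is the expectation of $(1-r^2/B_{a,\mu}^2)^\nu\,1\{B_{a,\mu}>r\}$. The variable $B_{a,\mu'}$ has the law of the independent product $B_{a,\mu}B_{\mu+a,\mu'-\mu}$. Therefore

$$\varphi_{\mu'}(r)=\mathbb E\varphi_\mu(rY),\qquad Y=\frac{\delta_\mu}{\delta_{\mu'}B_{\mu+a,\mu'-\mu}} .$$

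The beta moment formula and (5) give $\mathbb EY^a=1$.

Write $\varphi_\mu(r)=\Psi(r^a)$. Then $a^2r^{2a-2}\Psi''(r^a)=\mathcal D\varphi_\mu=T[w_\mu'']\ge0$, so $\Psi$ is convex. Jensen's inequality gives $\varphi_{\mu'}\ge\varphi_\mu$.

Now let $\nu\ge0$ and $1<\mu<\mu'$. The function $w_{\mu'}(u)^{1/(\mu-1)}-(1-u/\delta_\mu)$ is convex, vanishes at $0$, and is nonnegative at $\delta_\mu$. Hence $w_{\mu'}-w_\mu$ changes sign at most once, from negative to positive. Its integral against $u^{a-1}$ is zero, because $\varphi_{\mu'}(0)=\varphi_\mu(0)$. Inserting the nondecreasing factor $(1-r^2/u^2)^\nu\,1\{u>r\}$ makes the integral nonnegative, which again gives $\varphi_{\mu'}\ge\varphi_\mu$. The case $\mu=1$ follows by continuity.

**Step 2: the upper bounds in (12).** On $[0,\delta)$ put $y=(1-r^2/\delta^2)^{-k/2}\varphi_\mu$. Substitution in (11) gives $\mathcal Dy=Uy$, where

$$U(r)=\frac{(\mu+\nu)^2+\nu^2+\nu-1}{\delta^2-r^2}+\frac{k(k+2)r^2}{(\delta^2-r^2)^2}$$

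is increasing. The weighted Wronskian $W=r^{-2\nu}(M'y-My')$ satisfies

$$W'=r^{-2\nu}(1-U)My .$$

By (10) and Lemma 2(a), $\varphi_\mu=O((\delta-r)^{k+1})$ and $\varphi_\mu'=O((\delta-r)^k)$ as $r\uparrow\delta$. Hence $W(\delta-)=0$.

If $a\ge2$, Lemma 1 gives $U(0)\ge1$, so $W$ decreases to zero. If $a<2$, Lemma 2(b) gives $W(0+)=0$, and $W'$ changes sign at most once, from positive to negative. In both cases $W\ge0$. Thus $y/M$ is nonincreasing, and $y\le M$. This is the middle inequality of (12).

The last inequality follows from $1-x\le e^{-x}$ and $\delta^2\le(\mu+\nu)^2+\frac14\le k(\mu+\nu+2)$.

**Step 3: the lower bound in (12) for $a\le2$.** Put $b=2(\mu-4)$, $m=\mu-1$ and $h(u)=e^uw_\mu(u)$. For $u<\delta$, maximizing a quadratic in $1/(\delta-u)$ gives

$$-\frac{h''(u)}{h(u)}=-1+\frac{2m}{\delta-u}-\frac{m(m-1)}{(\delta-u)^2}\le\frac1{m-1}.$$

Since $\delta\le m+2$ by Lemma 1,

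$$h\le\max_u\, e^u\Big(1-\frac u{m+2}\Big)_+^m=e^2\Big(1+\frac2m\Big)^{-m}\le e^{2/m}\le\frac{m-1}{m-3}.$$

So $h''\ge-2/b$ on $[0,\infty)$. It follows that

$$\gamma(u)=h(u)-1+\{u^2-(a+1)u\}/b$$

is convex, with $\gamma(0)=0$. By Lemma 2(a),

$$r^2M=\vartheta(\vartheta-a)M=T[\{u^2-(a+1)u\}e^{-u}].$$

Hence $T[e^{-u}\gamma]=\varphi_\mu-M+r^2M/b$. This vanishes at $r=0$, so it is nonnegative by Lemma 2(c).

**Step 4: the lower bound in (12) for $a\ge2$.** Keep $b=2(\mu-4)$ and put $t=r^2$. Only $0<t<b$ needs attention, and $b<\delta^2$ by Lemma 1. Using $\mathcal DM=M$, we find

$$F:=\frac{\mathcal L[(b-r^2)M]}{M}=(\delta^2-t)(b-t+2a-4+4s)-2ks(b-t)-4kt-A(b-t).$$

The factor multiplying $\delta^2$ is positive. Replace $\delta^2$ by its lower bound $\mu(\mu+a-1)$ and expand:

$$\begin{aligned}F\ge{}&8(a-2)(\mu+a-1)+\{4\mu(\mu+a-1)-2kb\}s\\&+\{(a-2)(\mu+a-3)-b-4k\}t+2kst+(t^2-4st).\end{aligned}$$

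The first term is nonnegative. The coefficient of $s$ is at least $4\mu k-2kb=16k$. By (3), $t^2-4st\ge-4s^2\ge-4t$. Finally,

$$(a-2)(\mu+a-3)-b-4k-4=(a-8)k+\tfrac12(a-2)(a-3)+a+1\ge(a-8)k .$$

Together these give

$$F\ge k\{16s-(8-a-2s)t\}.$$

This is nonnegative if $8-a-2s\le0$. Otherwise (3) gives $(8-a-2s)t\le s(8-a-s)(a+s)\le16s$. So $F\ge0$ in every case.

Let $X=(1-r^2/b)M-\varphi_\mu$. Then $\mathcal LX\ge0$ on $(0,\sqrt b)$, while $X(0)=0$ and $X(\sqrt b)\le0$. At a positive interior maximum we would have $\mathcal LX=(\delta^2-r^2)X''-AX<0$, which is impossible. Therefore $X\le0$.

**Step 5: the maximal error.** The upper bound on $E_{\mu,\nu}$ in (13) is immediate from (12). At a maximizer $r_*$ of $r^2M$ we have $s(r_*)=2$, so $r_*^2\le2(a+2)$ by (3). From (12) and $1-e^{-x}\ge x/(1+x)$,

$$E_{\mu,\nu}\ge\frac{r_*^2M(r_*)/2}{\mu+\nu+2+r_*^2/2}\ge\frac{C_\nu}{\mu+3\nu+5}.$$

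By (2), $r^2M(r)/2=a\,\mathbb E[Ze^{-Z}]$ with $Z=r^2/(4G_{\xi+1})$. This gives $C_\nu\le a/e$.

The same expectation is the density at $\log(r^2/4)$ of the independent sum $\log G_1+\log G_{\xi+1}$. That sum has variance $\psi'(1)+\psi'(\xi+1)\le\pi^2/3$. A density bounded by $K$ has variance at least $1/(12K^2)$, so $C_\nu\ge a/(2\pi)$.

For $\mu\ge5$, (14) follows from (13), $E_{\mu,\nu}\le1$, $\mu-4\ge\mu/5$ and $\mu+3\nu+5\le2(\mu+a)$. ∎

Theorem 2 gives the exact leading terms. For fixed $\nu$,

$$\mu\{M(r)-\varphi_\mu(r)\}\to\tfrac12r^2M(r),\qquad E_{\mu,\nu}=C_\nu/\mu+O(\mu^{-2}).$$

It also allows the smoothness to vary. Along any sequence of parameters with $\mu\ge5$, the maximal error tends to zero **if and only if** $(2\nu+1)/\mu\to0$. For $\nu\ge0$ and $1\le\mu\le5$, part (i) gives $1/(24\pi)\le E_{5,\nu}\le E_{\mu,\nu}\le1$. The order in (14) is therefore correct on the entire parameter range of [3].

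For $\nu=0$, (12) is related to the classical inequality $0\le e^{-r}-(1-r/\mu)^\mu\le r^2e^{-r}/\mu$ for $0\le r\le\mu$ [16, §12.2]. Beta scale mixtures like the one in Step 1 appear in [2, Theorem 6]. When the support is held fixed, the correlation decreases with the shape parameters [7, Theorem 8]. The identity $\mathbb EY^a=1$ explains why the support (5) reverses this direction.

## 4. Convergence of the Gaussian Measures

In this section $\nu$ and $d$ are fixed. Positive constants $c$, $C$ and $\varepsilon_0$ depend only on them, unless stated otherwise. We work with $H=H_{p,q}$. For the model of [3], read $H=\varphi_\mu$ and $\varepsilon\sim1/\mu$.

The first ingredient strengthens [3, Theorem 2], which gives convergence of the spectral densities on bounded intervals. We need the relative error $\eta=\widehat H/f-1$ at all frequencies. Define

$$g(z)=\frac{\lambda(2\nu+3)}{1+z^2}-\frac{2\lambda(\lambda+1)}{(1+z^2)^2}.$$

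**Theorem 3.** *If $p,q\ge(\lambda+9)/2$, then*

$$|\eta(z)-\varepsilon g(z)|\le\frac{C\varepsilon^2}{1+z^2},\qquad z\ge0, \tag{15}$$

$$\sup_{r\ge0}\big|H(r)-M(r)+\tfrac12\varepsilon r^2M(r)\big|\le C\varepsilon^2. \tag{16}$$

*Proof.* For a multiplier $R$ and $z>0$, put

$$\mathcal I[R](z)=\frac{c_0}{2\pi i\,\Gamma(\lambda)}\int_{\Re v=\lambda/2}\Gamma(v)\Gamma(\lambda-v)R(v)z^{2v-2\lambda}\,dv .$$

Mellin inversion of the beta integral gives $\mathcal I[1]=f$. The Mellin transform of ${}_1F_2$ [13, 8.4.48.1], also used in [3], is

$$\int_0^\infty x^{\lambda-v-1}{}_1F_2(\lambda;\lambda+p,\lambda+q;-x)\,dx=\frac{\Gamma(\lambda+p)\Gamma(\lambda+q)\Gamma(v)\Gamma(\lambda-v)}{\Gamma(\lambda)\Gamma(p+v)\Gamma(q+v)}$$

for $0<\Re v<\lambda$ and the present $p,q$. By (6) and (7), $\widehat H=\mathcal I[R]$ with

$$R=R_pR_q,\qquad R_p(v)=\frac{\Gamma(p)}{\Gamma(p+v)}\Big(\frac{\Gamma(p+\xi)}{\Gamma(p)}\Big)^{v/\xi}.$$

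The estimates below show that this inversion integral converges absolutely.

Multiplication by $v$ under $\mathcal I$ corresponds to the operator $\lambda+\frac12z\,d/dz$. Differentiating $f$ gives $\mathcal I[-2v(v-\xi)]=fg$. Hence

$$f\,(\eta-\varepsilon g)=\mathcal I[Q],\qquad Q(v)=R(v)-1+2\varepsilon v(v-\xi).$$

We estimate $Q$ on the strip $-3/2\le\Re v\le\lambda+1/2$. There $\ell=\log R$ is analytic, vanishes at $0$ and $\xi$, and satisfies $\ell''(v)=-\psi'(p+v)-\psi'(q+v)$. The series for $\psi'$ and $\psi''$ give

$$|\psi'(p+v)|\le C/p,\qquad |\psi'(p+v)-1/p|\le C(1+|v|)/p^2,$$

and likewise for $q$. Integrating twice,

$$|\ell(v)|\le C\varepsilon(1+|v|)^2,\qquad |\ell(v)+2\varepsilon v(v-\xi)|\le C\varepsilon^2(1+|v|)^3 .$$

Since $|e^\ell-1-\ell|\le|\ell|^2\max\{1,|e^\ell|\}$, we obtain

$$|Q(v)|\le C\varepsilon^2(1+|v|)^4\max\{1,|R(v)|\}.$$

Write $\tau=\Im v$ and $x_0=3+\lambda/2$, so that $p+\Re v$ and $q+\Re v$ are at least $x_0$. The ratio

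$$\frac{\Gamma(x)^2}{|\Gamma(x+i\tau)|^2}=\prod_{j\ge0}\Big(1+\frac{\tau^2}{(x+j)^2}\Big)$$

is at least one and decreases in $x>0$. Also $R(\Re v)\le C$. Stirling's formula therefore gives

$$\max\{1,|R(v)|\}\le C|\Gamma(x_0+i\tau)|^{-2}\le C(1+|\tau|)^{1-2x_0}e^{\pi|\tau|}.$$

At distance at least $1/2$ from its poles, $|\Gamma(v)\Gamma(\lambda-v)|\le C(1+|\tau|)^{\lambda-1}e^{-\pi|\tau|}$ in the strip. At such points,

$$|\Gamma(v)\Gamma(\lambda-v)Q(v)|\le C\varepsilon^2(1+|\tau|)^{-2}.$$

We may thus move the contour within the strip.

For $z\ge1$, move it to $\Re v=-3/2$. The pole at $0$ is cancelled because $Q(0)=0$. The pole at $-1$ contributes $O(\varepsilon^2z^{-2\lambda-2})$, and the new integral is $O(\varepsilon^2z^{-2\lambda-3})$.

For $0<z\le1$, move it to $\Re v=\lambda+1/2$. The pole at $\lambda$ and the new integral are both $O(\varepsilon^2)$. This proves (15), the case $z=0$ following by continuity.

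Finally, $fg$ is half the Laplacian of $f$ in $\mathbb R^d$, so its inverse Fourier transform is $-r^2M/2$. Multiplying (15) by $f$ and integrating gives (16). ∎

For small $\varepsilon$, (15) implies $\widehat H\ge f/2$, so all covariance matrices below are positive definite.

The second ingredient transfers (15) to arbitrary designs. For a finite set $S$, let $\mathcal U_S$ be the span of the functions $z\mapsto e^{iz\cdot x}$, $x\in S$. The numbers $e_j$ of Section 2.4, for $\phi=H$, are the eigenvalues associated with the Rayleigh quotient

$$\int\eta|u|^2f\Big/\int|u|^2f,\qquad u\in\mathcal U_S, \tag{17}$$

where the integrals are over $\mathbb R^d$. In particular, $\max_j|e_j|\le C\varepsilon$.

The next lemma is a quantitative form of the classical square-integrability criterion for equivalence [15]. Its use of Bessel's inequality is in the spirit of Landau [10].

**Lemma 3.** *Let $\chi(x)=\int e^{i\omega\cdot x}\widehat\chi(\omega)\,d\omega$ be smooth, compactly supported and equal to one on $S$. There is a function $\varrho\ge0$ such that*

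$$\Delta_S^2\le\int\eta^2\varrho,\qquad \int\varrho=\#S,\qquad \varrho\le J(\chi):=\int|\widehat\chi(\omega)|^2(1+|\omega|)^{2\lambda}d\omega .$$

*Proof.* Let $(u_j)$ be an eigenbasis for (17), orthonormal in $L^2(f\,dz)$, and put $\varrho=f\sum_j|u_j|^2$. Its integral is $\#S$. Jensen's inequality gives $e_j^2\le\int\eta^2|u_j|^2f$, and summation proves the first bound.

Since $\chi=1$ on $S$, we have $u_j(z)=\int u_j(z+\omega)\widehat\chi(\omega)\,d\omega$. Bessel's inequality in $L^2(f\,dz)$ yields

$$\sum_j|u_j(z)|^2\le\int\frac{|\widehat\chi(\omega)|^2}{f(z+\omega)}\,d\omega .$$

Now use $f(z)/f(z+\omega)\le(1+|\omega|)^{2\lambda}$. ∎

For a bounded set $D$, let $n\le\infty$ be its cardinality and $V$ the volume of $\{x:\operatorname{dist}(x,D)<1\}$. Define its effective size by

$$N(D)=\begin{cases}V,&d\le3,\\ V\log(e+n/V),&d=4,\\ V\,(n/V)^{1-4/d},&d\ge5.\end{cases}$$

Given $0<r_0\le r_1$, call $D$ *linked* if each of its points has another point of $D$ at a distance in $[r_0,r_1]$. By a *grid* we mean a set $\{0,h,2h,\ldots,L\}^d$ with $h\le1\le L$ and $L/h$ an integer. Grids, and cubes of side $L\ge1$, are linked with $r_0=1/2$ and $r_1=1$, and have $V\asymp L^d$. For grids, $n/V\asymp h^{-d}$.

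The second main result is the following.

**Theorem 4.** *There is $\varepsilon_0>0$ such that the following hold for $\varepsilon\le\varepsilon_0$.*

(i) *For every bounded set $D\subset\mathbb R^d$,*

$$\mathrm{TV}_D(H)\le C\varepsilon\sqrt{N(D)},\qquad \mathrm{KL}_D(H)\le C\varepsilon^2N(D).$$

(ii) *For every grid $D$, in any dimension,*

$$\mathrm{TV}_D(H)\ge c\min\{1,\varepsilon\sqrt{N(D)}\}.$$

*If $d\le3$, this holds for every bounded linked set, with $c$ and $\varepsilon_0$ depending also on $r_0$ and $r_1$.*

(iii) *Let $d\le3$, $D=[0,L]^d$ and $I=(2\pi)^{-d}\int_{\mathbb R^d}g^2$. As $\varepsilon\to0$ and $L\to\infty$, at any relative speed,*

$$\mathrm{KL}_D(H)\sim\tfrac14I\varepsilon^2L^d .$$

*If also $\varepsilon L^{d/2}\to\tau\in[0,\infty]$, then, with $\Phi$ the standard normal distribution function,*

$$\mathrm{TV}_D(H)\to2\Phi\big(\tau\sqrt{I/8}\big)-1 .$$

(iv) *For all $\sigma,\theta>0$ and $L\ge1$, the covariance $\phi(r)=\sigma^2H(\theta r)$ satisfies*

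$$\sup_{r\ge0}|\phi(r)-M(r)|\ge c\varepsilon,\qquad \mathrm{TV}_{[0,L]^d}(\phi)\ge c\min\{1,\varepsilon L^{d/2}\}.$$

*Proof.* For finite sets the divergence equals $\frac12\sum_j\{e_j-\log(1+e_j)\}$. Since $\max_j|e_j|\le C\varepsilon$, we have, uniformly in $D$,

$$\mathrm{KL}_D(H)=\tfrac14\Delta_D^2\{1+O(\varepsilon)\}. \tag{18}$$

By (8) and (18), the main task is to estimate $\Delta_D$.

**Part (i).** Fix a smooth probability density $\zeta$ supported in the open unit ball, with characteristic function $\widetilde\zeta$. Let $\Omega$ be a bounded measurable set containing $\{x:\operatorname{dist}(x,D)<1\}$. Then $\chi=1_\Omega*\zeta$ equals one on $D$, and

$$J(\chi)=\int|\widehat{1_\Omega}(\omega)|^2\,|\widetilde\zeta(\omega)|^2(1+|\omega|)^{2\lambda}d\omega . \tag{19}$$

The factor multiplying $|\widehat{1_\Omega}|^2$ is bounded and continuous, and equals one at the origin. Taking $\Omega$ to be the unit neighbourhood itself, Plancherel's theorem gives $J(\chi)\le CV$. Lemma 3 and (15) now give, for every $Z>0$,

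$$\Delta_D^2\le C\varepsilon^2\Big\{V\int_{|z|\le Z}\frac{dz}{(1+|z|^2)^2}+nZ^{-4}\Big\}.$$

They also give this bound with $Z=\infty$ and no second term, which we use for $d\le3$. For $d\ge4$ we may assume $n<\infty$, and we take $Z=(n/V)^{1/d}$. In all cases $\Delta_D^2\le C\varepsilon^2N(D)$.

**Part (ii), linked sets.** Suppose the points of a finite set $S$ are at least $r_0$ apart. Since $M$ decays exponentially, the row sums of $\Sigma_0$, and hence its operator norm, are bounded by a constant depending on $r_0$. For any covariance $\phi$ it follows that

$$\Delta_S^2\ge c\sum_{x,y\in S}\{\phi(|x-y|)-M(|x-y|)\}^2 . \tag{20}$$

Let $D$ be linked. Choose a maximal $3r_1$-separated subset $x_1,\ldots,x_m$ of $D$. Balls of radius $3r_1+1$ about these points cover the unit neighbourhood of $D$, so $m\ge cV$. Choose $y_i\in D$ with $|x_i-y_i|\in[r_0,r_1]$. The $2m$ points $x_i,y_i$ are $r_0$-separated. By (16), $M-H\ge c\varepsilon$ on $[r_0,r_1]$ for small $\varepsilon$. Thus (20) gives, in every dimension,

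$$\Delta_D^2\ge c\varepsilon^2V . \tag{21}$$

This settles $d\le3$.

**Part (ii), grids with $d\ge4$.** We claim that there is $t_0>0$ with the following property: for each positive multiple $t\le t_0$ of $h$, at least $(L/4t)^d$ of the eigenvalues $e_j$ are at least $c\varepsilon t^2$.

Fix an integer $l>\lambda+1$ and require $lt_0\le1/2$. Consider the functions

$$u(z)=(1-e^{itz_1})^lP(tz),\qquad P(y)=\sum_{j\in\mathbb Z^d\cap[0,L/4t]^d}\alpha_je^{2ij\cdot y}.$$

They form a subspace of $\mathcal U_D$ of dimension at least $(L/4t)^d$. Put

$$\Theta(y)=|1-e^{iy_1}|^{2l}(t^2+|y|^2)^{-\lambda}\le C\min\{|y|^{2l-2\lambda},|y|^{-2\lambda}\}.$$

The function $P$ has period $\pi$ in each variable. Substituting $y=tz$, and writing $\mathcal Q=[\pi/2,3\pi/2)^d$, the quotient (17) becomes

$$\frac{\int_{\mathcal Q}|P(y)|^2\sum_{j\in\mathbb Z^d}\eta(|y+\pi j|/t)\,\Theta(y+\pi j)\,dy}{\int_{\mathcal Q}|P(y)|^2\sum_{j\in\mathbb Z^d}\Theta(y+\pi j)\,dy}.$$

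The sum in the denominator is at most $C$, because $2\lambda>d$.

By (15), there is $z_0$ such that $\eta(z)\ge c\varepsilon/(1+z^2)$ for $z\ge z_0$ and small $\varepsilon$. Require $t_0z_0<\pi/2$. In the numerator, the term $j=0$ is then at least $c\varepsilon t^2$. A term can be negative only if $|y+\pi j|<tz_0$. At most one $j$ satisfies this, and that term is at least $-C\varepsilon t^{2l-2\lambda}$. Since $2l-2\lambda>2$, the quotient is at least $c\varepsilon t^2$ when $t_0$ is small. The Courant–Fischer theorem proves the claim.

Apply the claim with $t_i=2^ih\le t_0$, $i\ge0$. The numbers $(c\varepsilon t_i^2)^2$ form a geometric sequence with ratio 16, so those not exceeding a given $e_j^2$ sum to at most $\frac{16}{15}e_j^2$. Summing over $j$ and using (21) as well,

$$\Delta_D^2\ge c\varepsilon^2L^d\Big(1+\sum_{i:\,t_i\le t_0}t_i^{4-d}\Big).$$

The bracket has order $\log(e/h)$ for $d=4$ and $h^{4-d}$ for $d\ge5$. Hence $\Delta_D^2\ge c\varepsilon^2N(D)$.

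**Part (iii).** We first show that

$$\Delta_D^2\sim I\varepsilon^2L^d. \tag{22}$$

Take $\Omega=[-1,L+1]^d$ in (19). The probability density $(2\pi)^d|\widehat{1_\Omega}|^2/(L+2)^d$ is a Fejér kernel, which concentrates at the origin. Hence $J(\chi)\sim(L/2\pi)^d$. By (15), $\int\eta^2\sim\varepsilon^2\int g^2$. Lemma 3 gives the upper bound in (22).

For the lower bound, the Cauchy–Schwarz inequality gives, for any symmetric matrix $B$,

$$\{\operatorname{tr}B(\Sigma_1-\Sigma_0)\}^2\le\Delta_S^2\operatorname{tr}(B\Sigma_0B\Sigma_0).$$

Let $\kappa\not\equiv0$ be real, even, continuous and compactly supported. Take $B=(\kappa(x-y))_{x,y\in S}$ on increasingly fine grids $S\subset D$. The Riemann sums converge, and we obtain

$$\begin{aligned}&\Big\{\int_{D^2}\kappa(x-y)(H-M)(x-y)\,dx\,dy\Big\}^2\\&\qquad\le\Delta_D^2\int_{D^4}\kappa(x_1-x_2)M(x_2-x_3)\kappa(x_3-x_4)M(x_4-x_1)\,dx_1\cdots dx_4 .\end{aligned}$$

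Let $\widetilde\kappa(z)=\int e^{iz\cdot x}\kappa(x)\,dx$. By (16), the double integral divided by $\varepsilon L^d$ tends to $\int\widetilde\kappa fg$. By dominated convergence, the fourfold integral divided by $L^d$ tends to $(\kappa*M*\kappa*M)(0)=(2\pi)^d\int(\widetilde\kappa f)^2$. Therefore

$$\liminf\frac{\Delta_D^2}{\varepsilon^2L^d}\ge\frac{\big(\int\widetilde\kappa fg\big)^2}{(2\pi)^d\int(\widetilde\kappa f)^2}.$$

Because $f$ is bounded and positive, the functions $\widetilde\kappa f$ are dense among the real even functions in $L^2(\mathbb R^d)$. The supremum of the right side is thus $I$. This proves (22), and (18) gives the assertion on the divergence.

Next choose finite sets $S\subset D$ with $\Delta_S/\Delta_D\to1$ and $\mathrm{TV}_D-\mathrm{TV}_S\to0$. Under $P_S(M)$, the log-likelihood ratio is

$$\Lambda=\frac12\sum_j\Big\{\frac{e_j}{1+e_j}X_j^2-\log(1+e_j)\Big\},$$

with independent standard normal $X_j$. Moreover, $\mathrm{TV}_S=\mathbb E(1-e^\Lambda)_+$. Since $\max_j|e_j|\to0$, the mean of $\Lambda$ is asymptotic to $-\Delta_S^2/4$ and its variance to $\Delta_S^2/2$.

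If $0<\tau<\infty$, Lyapunov's theorem shows that $\Lambda$ converges in law to $\mathcal N(-v^2/2,v^2)$, where $v^2=I\tau^2/2$. Hence $\mathrm{TV}_S\to2\Phi(v/2)-1$, as asserted. If $\tau=0$ or $\tau=\infty$, Chebyshev's inequality gives $\Lambda\to0$ or $\Lambda\to-\infty$ in probability, respectively.

**Part (iv).** We claim that, for small $\varepsilon$ and all $\sigma,\theta$,

$$\max_{r\in\{0,1/2,1\}}|\sigma^2H(\theta r)-M(r)|\ge c\varepsilon . \tag{23}$$

Otherwise the maximum is $o(\varepsilon)$ along a sequence with $\varepsilon\to0$. The value $r=0$ gives $\sigma^2=1+o(\varepsilon)$. By (16), $M(\theta)=M(1)+O(\varepsilon)$. Since $M'<0$ on $(0,\infty)$, this forces $\theta=1+O(\varepsilon)$. A Taylor expansion in (16) then gives

$$(\theta-1)rM'(r)-\tfrac12\varepsilon r^2M(r)=o(\varepsilon),\qquad r\in\{1/2,1\}.$$

Thus $(1-\theta)/\varepsilon\to r^2/\{2s(r)\}$ for both values of $r$.

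By (2), however, $M(\sqrt t)$ is the Laplace transform of a nondegenerate law, so it is strictly log-convex in $t$. This means that $s(r)/r^2$ is strictly decreasing. The contradiction proves (23).

The set $S=\frac12\mathbb Z^d\cap[0,L]^d$ has at least $cL^d$ ordered pairs at each of the distances $0$, $1/2$ and $1$. Combining (23), (20) and (8) finishes the proof. ∎

For $d\le3$, part (i) does not involve the number of observations. On a fixed bounded region, replacing the Matérn model by $\varphi_\mu$ changes the probability of every event by $O(1/\mu)$, however dense or irregular the design. This applies, for example, to the level of any test and to the coverage of any prediction interval at sites in the region. Part (iv) shows that no other parameterization of the variance and support achieves a better order.

Since $\delta_\mu\sim\mu$, the theorem also shows when sparsity is statistically undetectable. On a cube of side $L\ge1$ in dimension $d\le3$, the total variation distance vanishes exactly when $\delta_\mu/L^{d/2}\to\infty$. On the line, the range $\sqrt L\ll\delta_\mu\ll L$ gives sparse matrices and indistinguishable models at once. For $d=2,3$, indistinguishability requires the support to exceed the diameter of the domain.

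For a grid of $n$ sites in the unit cube, the threshold is $\mu\gg\sqrt{\log n}$ if $d=4$, and $\mu\gg n^{1/2-2/d}$ if $d\ge5$. Dimension four is also critical for the equivalence of Matérn measures with different scales [1, 12, 17].

Finally, (7) gives $\varepsilon\delta\sim(p+q)/(2\sqrt{pq})\ge1$ as $p,q\to\infty$. Among the models $H_{p,q}$ with a given support radius, the leading errors in (16) and Theorem 4(iii) are therefore smallest when $p/q\to1$. Both the model of [3] and the parsimonious model of [2] have this property.

## 5. Numerical illustration

### 5.1. Error of the Correlation Functions

The closed forms of the Matérn function give $C_0=2e^{-2}$ and $C_1=(7+4\sqrt3)e^{-1-\sqrt3}$. Table 1 places the bounds (13) beside the maximal errors computed numerically in [3, Table 2].

**Table 1.** Bounds on $E_{\mu,\nu}$, rounded to five decimals.

| $\nu$ | $\mu$ | Lower bound | Value in [3] | Upper bound |
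|---|---|---|---|---|
| 0 | 20 | 0.01083 | 0.01376 | 0.01692 |
| 0 | 80 | 0.00318 | 0.00340 | 0.00356 |
| 0 | 320 | 0.00083 | 0.00085 | 0.00086 |
| 1 | 20 | 0.03238 | 0.04345 | 0.05666 |
| 1 | 80 | 0.01030 | 0.01121 | 0.01193 |
| 1 | 320 | 0.00276 | 0.00283 | 0.00287 |

### 5.2. The Transition in the Plane

For $d=2$, direct integration gives

$$I=\frac{\lambda^2(\lambda^2-\lambda+1)}{3\pi},\qquad \lambda=\nu+\tfrac32 .$$

For the model $\varphi_\mu$, the number $\tau$ in Theorem 4(iii) is the limit of $L/\delta_\mu$, the side of the domain divided by the support radius. For $\tau=1,2,5$, the limiting total variation distances are about $0.18$, $0.35$ and $0.75$ when $\nu=0$. They are about $0.47$, $0.79$ and $0.998$ when $\nu=1$.

## 6. Conclusions

The reparameterized generalized Wendland correlation increases to its Matérn limit. Its maximal error is asymptotic to $C_\nu/\mu$, and explicit bounds hold simultaneously for all smoothness values. The Gaussian measures also converge in total variation, with a sharp threshold. That threshold is governed by the volume of the observed region when $d\le3$, and by the sampling density as well when $d\ge4$.

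The additive constants in the denominators of (12) and (13) are not claimed to be optimal. Theorem 4 assumes fixed smoothness and sufficiently large shape parameters. A version that is uniform in the smoothness, and an extension to the hole effect models of [8], are not treated here.
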